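# Rates of convergence to the limiting solutions of saddle point dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding and Lestas showed that the subgradient method for a concave-convex function with a saddle point always converges to a solution of a linear ODE. We determine how fast this happens. For subanalytic data, with no smoothness or strict convexity, trajectories become linear at a polynomial rate. They also approach their limiting solution at a polynomial rate if the limiting frequencies are Diophantine. This condition cannot be weakened, and it holds automatically for globally convergent dynamics and for semialgebraic problems with rational coefficients. For linear and quadratic programs we find the optimal exponent for every frequency vector. With algebraic data and $k\ge1$ independent frequencies, the optimal rate is $t^{-2/(k+1)}$.

## I. Introduction

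In [1], [2] Holding and Lestas described the long-time behaviour of gradient ascent-descent for a $C^2$ concave-convex function. The main theorem of [2] treats the subgradient method, in which a projection keeps the state in a convex set. It says that if there is an equilibrium, then the $\omega$-limit set consists of solutions of a linear ODE. The proof rests on compactness. It therefore gives no bound on the time after which a trajectory can be replaced by its linear limit.

The qualitative theory is well developed. Dafermos and Slemrod [3] showed that contraction semigroups act by affine isometries on their limit sets. Convergence to a saddle point under strictness assumptions is proved in [4], [5], and limit cycles of projected flows are described in [6]. You, Liu and Mallada [7] give a general certificate of convergence.

The known rates need more. Exponential convergence has been obtained from strong convexity [7], [8]. For semialgebraic problems, Borwein, Li and Tam [9] obtained polynomial rates for iterations of *averaged* maps. Freund and Pischke [10] give rates for continuous-time Fejér monotone systems, given a regularity assumption and a bound on the time needed to reach an approximate solution. The recent rates for monotone flows in [11] use cocoercivity or regularization. We know of no general rate of convergence to an oscillating limit, nor of a polynomial rate that follows from convergence alone.

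The obstacle is that these flows need not dissipate. An averaged map loses energy in proportion to its squared residual, and the Łojasiewicz inequality converts this into a rate. A saddle flow can lose no energy for a long time while it is outside its limit set.

Our aim is to give a quantitative form of the theorem of [2]. We prove polynomial bounds for every subanalytic maximal monotone flow with an equilibrium, and show that the only obstruction to polynomial convergence is arithmetic. For linear and quadratic programs we obtain matching upper and lower exponents.

The main new step is to apply the Łojasiewicz inequality to the *covariance matrices* of a trajectory. These nearly solve a finite-dimensional system whose exact solutions describe invariant ellipsoids. Three classical ideas are also used: averaging of monotonicity inequalities (see [12]), the interior ball estimate of [13, Ch. III], and the critical cone of a polyhedron (see [14, §2E]).

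Section II contains preliminaries and Section III formulates the problem. The main results are stated in Section IV and applied in Section V. The proofs are in Appendices A and B.

## II. Preliminaries

We work in $\mathbb R^N$. We write $d(z,A)$ for Euclidean distance, $B_R$ for the closed ball of radius $R$ about the origin, $\mathcal N_K(z)$ for the normal cone to a convex set $K$, and $\mathcal T^\circ$ for the polar of a cone $\mathcal T$.

### A. Monotone operators

A set-valued map $F$ with graph $\Gamma$ is *maximal dissipative* if $-F$ is maximal monotone, that is,
$$(z,v)\in\Gamma\iff\langle z-p,v-u\rangle\le0\quad\text{for all }(p,u)\in\Gamma. \tag{1}$$

We use the following facts from [13, Chs. II–III]. For each $q\in\mathbb R^N$ there is a unique $(p,u)\in\Gamma$ with $p-u=q$, and it is a Lipschitz function of $q$. Taking $q=z-v$, define the *residual* $r(z,v)=|z-p|$. It is Lipschitz, vanishes exactly on $\Gamma$, and satisfies
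$$r(z,v)^2=\langle z-p,v-u\rangle. \tag{2}$$

For each $z(0)\in\operatorname{dom}F$ the inclusion
$$\dot z\in F(z) \tag{3}$$
has a unique Lipschitz solution, which we call a *trajectory*. Its right derivative is the element of least norm of $F(z(t))$, and its speed is non-increasing. The distance between two trajectories is non-increasing, which is called *pathwise stability* in [2]. The semi-flow $\phi_t$ extends by continuity to the convex set $X=\overline{\operatorname{dom}F}$.

### B. Subanalytic sets

We call $F$ *subanalytic* if $\Gamma$ is a subanalytic set [15]. Semialgebraic sets, and sets given locally by analytic inequalities, are subanalytic. The class is closed under Boolean operations and under quantifiers over bounded sets. Thus if $F$ is subanalytic, so is the graph of $r$ over any closed ball.

**Lemma 1** (Łojasiewicz inequality [15, Theorem 6.4]). *Let $\Phi,\Psi\ge0$ be continuous functions with subanalytic graphs on a compact set. If $\Psi$ vanishes wherever $\Phi$ does, then $\Psi\le C\Phi^\beta$ for some $C,\beta>0$.*

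### C. Linear flows on tori

Let $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, and let $\|\theta\|$ be the distance from $\theta$ to $0$. Let $\nu\in\mathbb R^k$ have rationally independent entries.

**Definition 2.** The *filling radius* of $\nu$ is
$$\rho(T)=\max_{\theta\in\mathbb T^k}\ \min_{0\le t\le T}\|\theta-t\nu\|.$$
For $\tau>0$, the vector $\nu$ is *$\tau$-Diophantine* if $|\langle q,\nu\rangle|\ge c|q|^{-\tau}$ for some $c>0$ and all $q\in\mathbb Z^k\setminus\{0\}$. It is *Diophantine* if this holds for some $\tau$.

**Lemma 3.** *The vector $\nu$ is $\tau$-Diophantine if and only if $\rho(T)=O(T^{-1/\tau})$.*

The forward implication is due to Bourgain, Golse and Wennberg [16, Theorem D]; see also [17]. For the converse, take $T=1/|\langle q,\nu\rangle|$. A point with $\langle q,\theta\rangle=\pi$ shows that $\rho(T)\ge(\pi-1)/|q|$, so $T\le C|q|^\tau$. For $k\le1$ both conditions hold for every $\tau$.

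## III. Problem formulation

**Definition 4** (Subgradient method). Let $K=K_x\times K_y\subseteq\mathbb R^N$ be non-empty, closed and convex. Let $\varphi(x,y)$ be $C^1$ and concave-convex on $K$, and put $f=(\varphi_x,-\varphi_y)$. The *subgradient method* is
$$\dot z=f(z)-\mathbf P_{\mathcal N_K(z)}(f(z)),$$
where $\mathbf P$ denotes projection.

This is (3) for the maximal dissipative map $F=f-\mathcal N_K$. It is subanalytic if, for example, $K$ is semialgebraic and $\varphi$ is analytic near $K$. Non-differentiable closed proper saddle functions also give maximal dissipative maps [18], [5], and these are semialgebraic when the function is.

We therefore study (3) in general. **Throughout, $F$ is maximal dissipative and has an equilibrium.** We write $\Omega$ for the set of all $\omega$-limit points of trajectories. We call $F$ *polyhedral* if
$$F(z)=Qz+b-\mathcal N_K(z),$$
with $K$ a polyhedron and $Q+Q^T\preceq0$. This covers the Lagrangians of all linear and convex quadratic programs.

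The contributions are as follows.

- For subanalytic $F$, we bound the distance from a trajectory to its linear limit in terms of a power of time and the filling radius.
- For polyhedral $F$, we obtain explicit exponents.
- We construct linear programs showing that these exponents and the Diophantine condition are optimal.

## IV. Main results

Subsection A recalls the structure of $\Omega$. Subsection B contains the general estimate, Theorem 7. Subsection C treats polyhedral problems, and subsection D gives the lower bound.

### A. The limiting linear dynamics

The next statement is essentially contained in [2], [3]. We put it in the form we need.

**Proposition 5.** *The set $\Omega$ is closed and convex, and has an equilibrium in its relative interior. Take this equilibrium as the origin, let $L=\operatorname{span}\Omega$, and let $\Pi$ be the orthogonal projection onto $L$. There is a skew-symmetric matrix $J=\Pi J\Pi$ such that $\phi_t=e^{tJ}$ on $\Omega$. The set $G=\{w\in L:Jw\in F(w)\}$ is closed and convex, and*
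$$\Omega=\{w\in L:\ e^{tJ}w\in G\text{ for all }t\ge0\}. \tag{4}$$
*Along each trajectory $d(z(t),\Omega)$ decreases to zero, and there is $w_\infty\in\Omega$ such that*
$$d(z(t),\Omega)\le\mathcal E(t):=|z(t)-e^{tJ}w_\infty|\le2d(z(t),\Omega). \tag{5}$$

We keep this origin and notation. In the setting of [2], $J$ agrees on $L$ with the matrix of the linear ODE found there.

**Definition 6.** A *frequency* of $F$ is a number $\lambda>0$ such that $i\lambda$ is an eigenvalue of $J$. A *frequency vector* $\nu\in(0,\infty)^k$ is a basis of the additive group generated by the frequencies.

Thus $k=0$ exactly when the dynamics are globally convergent. When $k=1$ all limiting solutions are periodic. From now on $\rho$ is the filling radius of $\nu$.

### B. Subanalytic problems

**Theorem 7.** *For every $R>0$ there are $C,\alpha>0$ such that all trajectories with $|z(0)|\le R$ satisfy the following.*

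*(i) For $0<h\le t$,*
$$|\Pi z(t+h)-e^{hJ}\Pi z(t)|\le C(h/t)^{1/N}.$$

*(ii) If $F$ is subanalytic, then for $1\le h\le t$,*
$$\max_{0\le s\le h}|z(t+s)-e^{sJ}\Pi z(t)|\le C(h/t)^\alpha.$$

*(iii) If $F$ is subanalytic, then for $1\le h\le t$,*
$$\mathcal E(t)\le C\big((h/t)^\alpha+\rho(h)^2\big).$$

The proof is given in Appendices A-B and A-C. Taking $h=\sqrt t$ in (iii) and using Lemma 3 gives the following.

**Corollary 8.** *Let $F$ be subanalytic with a Diophantine frequency vector. For every $R$ there are $C,\gamma>0$ such that $\mathcal E(t)\le Ct^{-\gamma}$ whenever $|z(0)|\le R$ and $t\ge1$. In particular, a globally convergent subanalytic system converges at a polynomial rate.*

*Remark 9.* Part (ii) has no arithmetic hypothesis. It says that from time $t$ the trajectory follows the linear ODE over any window of length $o(t)$, with a polynomial error bound. Arithmetic enters only when one asks for a single linear solution valid for all later times.

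**Example 10.** Let $\varphi(x,y)=-V(x)+y^2/2$ on $[-\frac12,\frac12]\times\mathbb R$, and let $x(0)\ne0$. If $V=x^{2p}$ with $p\ge2$, then $|x(t)|\asymp t^{-1/(2p-2)}$. So $\alpha$ must depend on $F$. If $V=e^{-1/x^2}$, then $|x(t)|\asymp(\log t)^{-1/2}$. In both cases $\Omega=\{0\}$. Hence subanalyticity cannot be replaced by $C^\infty$ smoothness in (ii) or (iii).

### C. Linear and quadratic programs

**Theorem 11.** *Let $F$ be polyhedral and $R>0$. If $k\ge1$ and $\nu$ is $\tau$-Diophantine, there is $C$ such that*
$$\mathcal E(t)\le C\,t^{-2/\max\{k+1,\tau\}}$$
*whenever $|z(0)|\le R$ and $t\ge1$. If $k=0$, the bound is $Ce^{-ct}$ for some $c>0$.*

The proof is given in Appendix A-D. It needs neither strict complementarity nor uniqueness of the saddle point.

**Example 12.** The function $-\frac12x_1^2+(x_1+x_2)y$ on $\{x_1\ge a\}$ is used in [2] to show that a constraint can create oscillations. For $a>0$ the limit set, in the original coordinates, is the disc
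$$\{x_1=a,\ (x_2+a)^2+y^2\le a^2\},$$
and $k=1$. Theorem 11 shows that every trajectory is within $O(1/t)$ of a periodic solution.

### D. A criterion for polynomial convergence

Let $k\ge1$ and let $\nu\in(0,\infty)^k$ have rationally independent entries. Consider
$$\varphi(x,y,\mu)=\sum_{j=1}^k\nu_jx_jy_j+\mu\Big(1-\sum_{j=1}^kx_j\Big),\qquad x,y\in\mathbb R^k,\quad\mu\ge0. \tag{6}$$
This is the Lagrangian of a linear program with zero objective and constraints $\nu_jx_j=0$, $\sum_jx_j\le1$.

**Theorem 13.** *The subgradient method for (6) has frequency vector $\nu$. There is $c>0$ such that, for all $t\ge1$,*
$$\sup_{|z(0)|\le2}\mathcal E(t)\ge c\big(t^{-2/(k+1)}+\rho(t)^2\big).$$

The proof is given in Appendix A-E. Together with Corollary 8, Theorem 11 and Lemma 3, it gives an exact criterion.

**Corollary 14.** *Fix such a vector $\nu$.*

*(i) Every subanalytic system with frequency vector $\nu$ has a polynomial rate on each bounded set of initial conditions if and only if $\nu$ is Diophantine.*

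*(ii) Let $\gamma>0$. Every polyhedral system with frequency vector $\nu$ satisfies $\mathcal E(t)=O(t^{-\gamma})$ on each bounded set if and only if $\gamma\le2/(k+1)$ and $\nu$ is $(2/\gamma)$-Diophantine.*

*Remark 15.* Optimality here refers to bounds that are uniform on bounded sets. Individual trajectories can be faster. The exponent $\alpha$ in Theorem 7 comes from Lemma 1, and we do not claim that it is sharp.

## V. Applications

In two common situations the Diophantine condition can be verified without computing $\Omega$. The proofs are in Appendix B.

### A. Problems with algebraic data

**Proposition 16.** *Suppose that, in the original coordinates, $\Gamma$ is semialgebraic and defined by polynomials with real algebraic coefficients. Then the conclusion of Corollary 8 holds. If $F$ is also polyhedral and $k\ge1$, then $\mathcal E(t)=O(t^{-2/(k+1)})$ uniformly on bounded sets. This exponent is optimal in this class for every $k$.*

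In particular, the subgradient method for any polynomial concave-convex function on a semialgebraic domain, with rational coefficients and a saddle point, approaches its limiting solution at a polynomial rate.

### B. Multi-path congestion control

**Proposition 17.** *Let $\varphi(x,y)=U(x)+y^T(\bar c-Ax)$ on $\mathbb R^n_+\times\mathbb R^m_+$ have a saddle point. Suppose that $A$ is rational and that $U$ is concave on $\mathbb R^n_+$ and analytic near it. Then the conclusion of Corollary 8 holds.*

This covers the routing problem of [2] on every network, with arbitrary real capacities and utilities such as $\log(1+x)$ and $1-e^{-x}$. It applies whether or not the rates on the routes oscillate. Corollary 8 also adds a polynomial rate to the global convergence results for modified dynamics in [2], [6], [7], whenever their data are subanalytic.

## VI. Conclusion

For subanalytic problems, the linear behaviour identified by Holding and Lestas sets in at a polynomial rate. Convergence to one fixed linear solution can be delayed further only by near-resonances among the limiting frequencies. For linear and quadratic programs, the worst-case exponent is determined by the number of independent frequencies and their Diophantine exponent.

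## References

[1] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part I," *IEEE Trans. Automat. Control* 66 (2021); arXiv:1707.07349.

[2] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Part II: The subgradient method," *IEEE Trans. Automat. Control* 66 (2021); arXiv:1707.07351.

[3] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.* 13 (1973).

[4] A. Cherukuri, E. Mallada and J. Cortés, "Asymptotic convergence of constrained primal-dual dynamics," *Systems Control Lett.* 87 (2016).

[5] R. Goebel, "Stability and robustness for saddle-point dynamics through monotone mappings," *Systems Control Lett.* 108 (2017).

[6] A. Hauswirth, L. Ortmann, S. Bolognani and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496.

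[7] P. You, Y. Liu and E. Mallada, "A function-centric analysis of saddle flow dynamics: Stability and algorithm design," arXiv:2409.05290.

[8] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.* 3 (2019).

[9] J. M. Borwein, G. Li and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity," arXiv:1510.06823.

[10] A. Freund and N. Pischke, "Effective rates for continuous-time quasi-Fejér monotone dynamical systems," arXiv:2603.23708.

[11] R. I. Boţ, A. Domínguez Corella and T. M. Lê, "Decay rates for monotone operator flows in the space of probability measures," arXiv:2611.14078.

[12] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.* 15 (2004).

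[13] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[14] A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[15] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS* 67 (1988).

[16] J. Bourgain, F. Golse and B. Wennberg, "On the distribution of free path lengths for the periodic Lorentz gas," *Comm. Math. Phys.* 190 (1998).

[17] H. S. Dumas and S. Fischler, "Filling times for linear flow on the torus with truncated Diophantine conditions: a brief review and new proof," arXiv:2112.11786.

[18] R. T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," *Proc. Sympos. Pure Math.* 18 (1970).

[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards* 49 (1952).

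[20] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.* 125 (1970).

## Appendix A. Proofs of the main results

### A. Outline of the proofs

A trajectory can be away from $\Omega$ for two reasons. It may be away from the subspace $L$, or the linear orbit of its projection may leave $G$. Subsection B shows that the motion along $L$ is linear up to the energy dissipated. Subsection C bounds the distances to $L$ and $G$, which proves Theorem 7. Subsection D computes the energy lost in each excursion from $G$ for polyhedral problems. Subsection E shows that this count is sharp.

Trajectories start in $B_R$, and so remain there. The positive constants $C,c$ may change from line to line. They do not depend on the trajectory or on time.

### B. The limit set and dissipation

**Lemma 18.** *We have $\phi_1(X)\subseteq\operatorname{dom}F$. Trajectories starting in a bounded set have uniformly bounded speed for $t\ge1$.*

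*Proof.* Choose finitely many $(p_i,u_i)\in\Gamma$ such that the $p_i$ have the same affine hull as $\operatorname{dom}F$. Their convex hull contains a relative ball with some centre $p$ and radius $\varepsilon>0$. By (1),
$$\langle\dot z,z-p_i\rangle\le\langle u_i,z-p_i\rangle\le C.$$
Since $\dot z$ is parallel to the affine hull, it follows that $\langle\dot z,z-p\rangle+\varepsilon|\dot z|\le C$. Integrating gives $\int_0^1|\dot z|\le C$, and the speed is non-increasing. The first assertion follows because $\Gamma$ is closed. ∎

*Proof of Proposition 5.* By Lemma 18, $\Omega$ is also the $\omega$-limit set of the semi-flow on $X$. If $z(t_j)\to w$ and $t_{j+1}-t_j\to\infty$, pathwise stability gives $\phi_{t_{j+1}-t_j}w\to w$. So $\Omega$ is the set of recurrent points. This set is closed, again by pathwise stability.

By [2, Section IV], a pathwise stable semi-flow on a closed convex set, with an equilibrium, has a convex $\omega$-limit set and restricts to a flow of isometries on it. These isometries extend uniquely to affine isometries of the affine hull of $\Omega$. They form a continuous one-parameter group with a fixed point, so its closure is compact. Averaging the orbit of a relative interior point over this compact group gives an equilibrium in the relative interior. With that origin the group is $e^{tJ}$, where $J$ is skew-symmetric on $L$ and is extended by zero.

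Since $\langle w,Jw\rangle=0$, each inequality in (1) for the pair $(w,Jw)$ is affine in $w$. So $G$ is closed and convex. We have $\Omega=\phi_1\Omega\subseteq\operatorname{dom}F$, and taking right derivatives gives $\Omega\subseteq G$. Conversely, if $e^{tJ}w\in G$ for all $t\ge0$, then $e^{tJ}w$ is a recurrent trajectory. This proves (4).

Let $w$ be the point of $\Omega$ nearest to $z(t)$. For $s\ge t$,
$$|e^{-sJ}z(s)-e^{-tJ}w|=|z(s)-e^{(s-t)J}w|\le d(z(t),\Omega). \tag{7}$$
So $d(z(t),\Omega)$ is non-increasing, and it tends to zero because the trajectory is bounded. By (7), $e^{-sJ}z(s)$ converges to some $w_\infty\in\Omega$, and (5) holds. ∎

Define the dissipation by
$$\sigma=-\langle z,\dot z\rangle\ge0,\qquad D(s,t)=\int_s^t\sigma=\tfrac12\big(|z(s)|^2-|z(t)|^2\big).$$

**Lemma 19.** *For $0\le s\le t$ and $0<h\le t$,*
$$|\Pi z(t)-e^{(t-s)J}\Pi z(s)|\le CD(s,t), \tag{8}$$
$$|d(z(t),L)^2-d(z(s),L)^2|\le CD(s,t), \tag{9}$$
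$$D(t,t+h)\le C(h/t)^{1/N}, \tag{10}$$
$$D(s,\infty)\le2R\,d(z(s),\Omega). \tag{11}$$

*Proof.* Choose $\varepsilon>0$ with $L\cap B_\varepsilon\subseteq\Omega$. For $w\in L\cap B_\varepsilon$, (1) and skew-symmetry give, almost everywhere,
$$0\ge\langle z-w,\dot z-Jw\rangle=\langle z-w,\dot z-Jz\rangle=-\sigma-\langle w,\Pi\dot z-Jz\rangle.$$
Hence $\varepsilon|\Pi\dot z-Jz|\le\sigma$. Integrating the derivative of $e^{-tJ}\Pi z(t)$ gives (8). Then (9) follows from $d(z,L)^2=|z|^2-|\Pi z|^2$.

For (10), consider the points $z(jh)$ with $0\le j\le\lfloor t/h\rfloor$. By a volume count, two of them, with indices $i<j$, are within $4R(h/t)^{1/N}$ of each other. Put $P=(j-i)h\ge h$. By pathwise stability the same bound holds for $|z(t+P)-z(t)|$. Now use
$$D(t,t+h)\le D(t,t+P)\le R\,|z(t+P)-z(t)|.$$

Finally, (7) gives $|z(t)|\ge|z(s)|-2d(z(s),\Omega)$, which implies (11). ∎

Inequalities (8) and (10) prove Theorem 7(i).

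Every frequency is an integer combination of the $\nu_j$. So there is a smooth action $\theta\mapsto\mathcal R_\theta$ of $\mathbb T^k$ by rotations of $L$, with $\mathcal R_{t\nu}=e^{tJ}$ on $L$.

**Lemma 20.** *Let $\mathcal A\subset L$ be compact, and suppose that*
$$\{w\in L:\langle\eta,w\rangle\le1\text{ for all }\eta\in\mathcal A\}\subseteq G.$$
*For each $w\in(L\cap B_R)\setminus\Omega$ there are $\eta\in\mathcal A$ and $\theta_*\in\mathbb T^k$ such that, for all $\theta$,*
$$\langle\eta,\mathcal R_\theta w\rangle\ge1+d(w,\Omega)/R-C\|\theta-\theta_*\|^2.$$

*Proof.* Since $w\notin\Omega$, (4) shows that $\mathcal A$ is non-empty and that the maximum $M$ of $\langle\eta,\mathcal R_\theta w\rangle$ over $\mathcal A\times\mathbb T^k$ exceeds $1$. It also shows that $w/M\in\Omega$. So $d(w,\Omega)\le R(M-1)$. Apply Taylor's theorem in $\theta$ at a maximizer, where the gradient vanishes. ∎

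### C. Subanalytic problems

In this subsection $\mathbb E$ denotes the mean over an interval $[t,t+\ell]$, and $m=\mathbb Ez$.

**Lemma 21.** *If $\chi:[t,t+\ell]\to[0,2]$ is measurable and $\mathbb E\chi=1$, then*
$$r(\mathbb E\chi z,\mathbb E\chi\dot z)^2\le2|z(t)-m|^2/\ell.$$

*Proof.* Put $\Lambda(s,s')=-\langle z(s)-z(s'),\dot z(s)-\dot z(s')\rangle$. This is non-negative almost everywhere. Let $\mathbb E'$ be the mean in $s'$. For $(p,u)\in\Gamma$, expanding gives
$$\langle\mathbb E\chi z-p,\mathbb E\chi\dot z-u\rangle=\mathbb E\chi\langle z-p,\dot z-u\rangle+\tfrac12\mathbb E\mathbb E'\chi(s)\chi(s')\Lambda.$$
The first term is non-positive. The second is at most
$$2\,\mathbb E\mathbb E'\Lambda=-4\,\mathbb E\langle z-m,\dot z\rangle=\frac2\ell\big(|z(t)-m|^2-|z(t+\ell)-m|^2\big).$$
Now use (2). ∎

**Lemma 22.** *If $F$ is subanalytic, there is $\beta>0$ such that $\mathbb E\,d(z,L)^2\le C\ell^{-\beta}$ for all $t,\ell\ge1$.*

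*Proof.* **Step 1: The covariances nearly solve a static system.** Let
$$\Sigma=\mathbb E(z-m)(z-m)^T,\qquad W=\mathbb E\,\dot z(z-m)^T.$$
By Lemma 18, $(m,\Sigma,W)$ lies in a fixed compact semialgebraic set $Y$ of triples with $\Sigma$ symmetric and positive semidefinite. On $Y$ define
$$\Phi=\|W+W^T\|+\max_{|\xi|\le1/(2R)}r(m+\Sigma\xi,W\xi),$$
$$\Psi=d(m,L)^2+\operatorname{tr}\big((I-\Pi)\Sigma\big).$$
Both are continuous with subanalytic graphs. For the triple coming from the trajectory, $\Psi=\mathbb E\,d(z,L)^2$.

For this triple, $W+W^T$ is the mean of the derivative of $(z-m)(z-m)^T$, so it is $O(1/\ell)$. Likewise $\mathbb E\dot z=O(1/\ell)$. If $|\xi|\le1/(2R)$, the weight $\chi=1+\langle\xi,z-m\rangle$ is admissible in Lemma 21, and
$$\mathbb E\chi z=m+\Sigma\xi,\qquad\mathbb E\chi\dot z=\mathbb E\dot z+W\xi.$$
As $r$ is Lipschitz, $\Phi\le C\ell^{-1/2}$.

**Step 2: Exact solutions are invariant ellipsoids.** Take any point of $Y$ with $\Phi=0$. Then $W$ is skew-symmetric, and $(m+\Sigma\xi,W\xi)\in\Gamma$ for $|\xi|\le1/(2R)$. Comparison with $\xi=0$ in (1) gives $\langle\xi,\Sigma W\xi\rangle\le0$. So the symmetric matrix $\Sigma W-W\Sigma$ is negative semidefinite. Its trace is zero, and therefore it vanishes.

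Let $\Sigma^+$ be the pseudoinverse. The matrix $H=W\Sigma^+$ is then skew-symmetric and commutes with $\Sigma$. Take $\xi$ in the range of $\Sigma$ with $|\xi|\le1/(2R)$, and put $\xi(s)=e^{sH}\xi$. This curve stays in the range of $\Sigma$ and has constant norm. Moreover
$$\frac d{ds}\big(m+\Sigma\xi(s)\big)=W\xi(s)\in F\big(m+\Sigma\xi(s)\big).$$
So $m+\Sigma\xi(s)$ is a recurrent trajectory, and it lies in $\Omega\subseteq L$. Hence $L$ contains $m$ and the range of $\Sigma$, which means $\Psi=0$.

Lemma 1 and Step 1 complete the proof. ∎

*Proof of Theorem 7(ii).* Take $\ell=\sqrt t$. By (9), (10) and Lemma 22,
$$d(z(t),L)^2\le\mathbb E\,d(z,L)^2+CD(t,t+\ell)\le Ct^{-\beta/2}+Ct^{-1/(2N)}.$$
So for some $a\in(0,1/N]$,
$$d(z(t),L)\le Ct^{-a}\qquad(t\ge1). \tag{12}$$
Together with part (i), this proves (ii) for any $\alpha\le a$. ∎

*Proof of Theorem 7(iii).* Let $w=\Pi z(t)$, and now take $\ell=t^{-a/2}\le1$. Part (ii), with $h=1$ and exponent $a$, gives
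$$\mathbb Ez=w+O(\ell),\qquad\mathbb E\dot z=\frac{z(t+\ell)-z(t)}\ell=Jw+O(\ell).$$
By Lemma 18, $|z(t)-m|\le C\ell$. Lemma 21 with $\chi=1$ therefore gives $r(w,Jw)\le C\sqrt\ell$. Apply Lemma 1 to the functions $r(w,Jw)$ and $d(w,G)$ on $L\cap B_R$. We obtain $a'>0$ such that
$$d(\Pi z(t),G)\le Ct^{-a'}\qquad(t\ge1). \tag{13}$$

Put $\alpha=\min\{a,a'\}$. By (13) and part (i), $d(e^{sJ}w,G)\le C(h/t)^\alpha$ for $0\le s\le h$.

Let $\mathcal A=\{\eta\in L:\langle\eta,p\rangle\le1\text{ for all }p\in G\}$. Since $G$ is a closed convex neighbourhood of $0$ in $L$, this set is compact and satisfies the hypothesis of Lemma 20. If $w\notin\Omega$, take $\eta,\theta_*$ from that lemma. Choose $s\in[0,h]$ with $\|s\nu-\theta_*\|\le\rho(h)$. Then
$$1+d(w,\Omega)/R-C\rho(h)^2\le\langle\eta,e^{sJ}w\rangle\le1+C(h/t)^\alpha.$$
So in all cases $d(w,\Omega)\le C((h/t)^\alpha+\rho(h)^2)$. Combine this with (12) and (5). ∎

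### D. Linear and quadratic programs

Write $K=\{z:\langle a_i,z\rangle\le\beta_i,\ i\in I\}$. Since $0$ is an equilibrium, $\beta_i\ge0$ and $b\in\mathcal N_K(0)$. Let $I_0=\{i:\beta_i=0\}$ and $I_1=I\setminus I_0$. Define
$$\mathcal T=\{z:\langle a_i,z\rangle\le0,\ i\in I_0\},\qquad\mathcal C=\mathcal T\cap b^\perp,\qquad\mathcal C'=\mathcal C\cap L^\perp.$$
Thus $\mathcal T^\circ=\mathcal N_K(0)$, and $\mathcal C$ is the critical cone. Hoffman's error bound [19] gives
$$d(z,\mathcal C)\le C|\langle b,z\rangle|\qquad(z\in\mathcal T). \tag{14}$$
For $w\in L$ put $g(w)=b+(Q-J)w$. Then $w\in G$ exactly when $w\in K$ and $g(w)\in\mathcal N_K(w)$.

**Lemma 23.**

*(a) $L\subseteq\mathcal C$ and $L\perp\mathcal T^\circ$.*

*(b) $g(w)\in\mathcal T^\circ$ for $w\in\Omega$, and $g(w)\perp\mathcal C$ for $w\in L$.*

*(c) For each $\varepsilon>0$ there is $T_\varepsilon$ such that every solution of*
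$$\dot y\in Qy-\mathcal N_{\mathcal C'}(y) \tag{15}$$
*satisfies $|y(t)|+|\dot y(t)|\le\varepsilon|y(0)|$ for $t\ge T_\varepsilon$.*

*Proof.* (a) A neighbourhood of $0$ in $L$ lies in $K$, so $L\subseteq\mathcal T$. Being a subspace, $L$ is orthogonal to $\mathcal T^\circ$, which contains $b$.

(b) Let $w\in\Omega$ and $0<\lambda<1$. The constraints active at $\lambda w\in\Omega$ are exactly those of $I_0$. So $g(\lambda w)\in\mathcal T^\circ$, and we let $\lambda\to1$. For $y\in\mathcal C$, the function $w\mapsto\langle g(w),y\rangle$ is linear on $L$ and non-positive near $0$. Hence it vanishes.

(c) For $w\in L$, parts (a) and (b) give $\langle w,Qw\rangle=0$. As $Q+Q^T\preceq0$, this implies $Q^Tw=-Qw$. For $y\in\mathcal C'$, part (b) then gives
$$\langle w,Qy\rangle=-\langle Qw,y\rangle=-\langle Jw,y\rangle=0.$$

Write (15) as $\dot y=Qy-n'$. Here $n'$ is the projection of $Qy$ onto the normal cone, so $|\dot y|,|n'|\le|Qy|$ and $\langle n',y\rangle=0$. Both $Qy$ and $\dot y$ are orthogonal to $L$, so $n'\in\mathcal C^\circ$.

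If $|y(0)|$ is small, then $y(t)\in K$ for all $t$. For $p\in K$, (14) then gives
$$\langle b+n',p-y\rangle=\langle b,p\rangle+\langle n',p\rangle\le-(1-C|n'|)\,|\langle b,p\rangle|\le0.$$
So $y$ is a trajectory of (3). It approaches $\Omega\subseteq L$ while lying in $L^\perp$, and hence tends to $0$. System (15) is positively homogeneous, so all its solutions tend to $0$. By Dini's theorem the convergence is uniform for $|y(0)|\le1$. Homogeneity gives the claim. ∎

Consider the following finite family of affine functions on $L$:
$$\psi(w)=\langle a_i,w\rangle-\beta_i\quad(i\in I_1),\qquad\qquad\psi(w)=\langle u,g(w)\rangle. \tag{16}$$
Here $u$ runs through those members of a finite generating set of the cone $\mathcal T\cap L^\perp$ that are not in $\mathcal C$.

If all these functions are non-positive at $w$, then Lemma 23 gives $w\in K$ and $g(w)\in\mathcal T^\circ\subseteq\mathcal N_K(w)$. So $w\in G$. Each function has $\psi(0)<0$, and can be written as $|\psi(0)|(\langle\eta,w\rangle-1)$ with $\eta\in L$. The finite set $\mathcal A$ of these vectors $\eta$ satisfies the hypothesis of Lemma 20.

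For the rest of this subsection write a trajectory as $z=w+x$, with $w=\Pi z$ and $x\perp L$. At almost every time,
$$\dot z=Qz+b-n_0-n_1,\qquad n_j=\sum_{i\in I_j}\lambda_ia_i,$$
where $\lambda_i\ge0$ vanishes for inactive constraints. Then
$$\sigma=-\langle z,Qz\rangle-\langle b,z\rangle+\sum_{i\in I_1}\lambda_i\beta_i,$$
and all three terms are non-negative. Since $\mathcal C=L\oplus\mathcal C'$, (14) gives
$$d(x,\mathcal C')+|n_1|\le C\sigma. \tag{17}$$
We also have
$$\langle v,\dot x\rangle=\langle v,g(w)+Qx-n_0-n_1\rangle\qquad(v\perp L). \tag{18}$$

**Lemma 24.** *For each $\varepsilon>0$ there is $S\ge1$ with the following property. Let $d(z(0),\Omega)\le\delta$, $t\ge S$ and $\Delta=D(t-S,t+1)$. Then there is a Lipschitz curve $y$ such that, on $[t,t+1]$,*
$$|y|+|\dot y|\le\varepsilon\delta,\qquad|x-y|\le C\sqrt{\delta\Delta}.$$
*The constant $C$ is independent of $\varepsilon$ and $\delta$.*

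*Proof.* Take $S=1+T_\varepsilon$. By (17) there is $t_0\in[t-S,t-S+1]$ with $d(x(t_0),\mathcal C')\le C\Delta$. Let $y$ solve (15) from time $t_0$, starting at the projection of $x(t_0)$ onto $\mathcal C'$. We have $|x|,|y|\le\delta$, and the first estimate is Lemma 23(c).

By (18),
$$\tfrac12\tfrac d{ds}|x-y|^2=\langle x-y,\ g(w)+Q(x-y)-n_0-n_1+n'\rangle.$$
We bound the five terms as follows.

- Choose $w'\in\Omega$ with $|w-w'|\le\delta$. By Lemma 23(b), $\langle y,g(w)\rangle=0$ and $\langle x,g(w')\rangle\le0$. The vector $g(w)-g(w')$ is orthogonal to $\mathcal C$ and has norm at most $C\delta$. So the first term is at most $C\delta\,d(x,\mathcal C')$.
- The second term is non-positive.
- The third equals $\langle y,n_0\rangle\le0$, since $\langle x,n_0\rangle=\langle z,n_0\rangle=0$.
- The fourth is at most $2\delta|n_1|$.
- The fifth equals $\langle x,n'\rangle\le|n'|\,d(x,\mathcal C')\le C\delta\,d(x,\mathcal C')$.

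By (17) the sum is at most $C\delta\sigma$. So $|x-y|^2\le C\Delta^2+C\delta\Delta$ on $[t_0,t+1]$. Finally, $\Delta\le2R\delta$ by (11). ∎

**Lemma 25.** *For each $\kappa>0$ there are $S,c>0$ with the following property. Let $d(z(0),\Omega)\le\delta$, $t\ge S$ and $0<h\le1$. Suppose that some $\eta\in\mathcal A$ satisfies $\langle\eta,w(s)\rangle\ge1+\kappa\delta$ on $[t,t+h]$. Then*
$$D(t-S,t+1)\ge c\,\delta h^2.$$

*Proof.* Apply Lemma 24 with $\varepsilon$ to be chosen. The function $\psi$ corresponding to $\eta$ satisfies $\psi(w)\ge c\kappa\delta$ on $[t,t+h]$.

If $\psi$ is of the first type in (16), then $z\in K$ gives $\psi(w)\le C|x|$. If it is of the second type, then (17), (18) and $\langle u,n_0\rangle\le0$ give
$$\psi(w)\le\langle u,\dot x\rangle+C|x|+C\sigma.$$
In either case, integrate over $[t,t+h]$ and use Lemma 24 and $\Delta\le C\sqrt{\delta\Delta}$. This gives
$$c\kappa\delta h\le C\varepsilon\delta h+C\sqrt{\delta\Delta}.$$
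Choose $\varepsilon$ so that the first term on the right is at most half the left side. ∎

*Proof of Theorem 11.* For $0<\delta\le R$ put
$$T=C_0\,\delta^{-\max\{k+1,\tau\}/2}\ \text{ if }k\ge1,\qquad T=C_0\ \text{ if }k=0.$$
We claim that, for suitable constants $\kappa_0$ (small) and $C_0$ (large),
$$d(z(0),\Omega)\le\delta\ \text{ and }\ d(z(T),\Omega)\ge\delta/2\quad\Longrightarrow\quad D(0,T)\ge\kappa_0\delta. \tag{19}$$
Suppose that the hypotheses hold but $D(0,T)<\kappa_0\delta$.

**Step 1: A violated inequality.** Let $t_1$ be the number $S$ given by Lemma 24 for $\varepsilon=1/8$. For small $\kappa_0$ and large $C_0$,
$$|x(t_1)|\le\delta/8+C\sqrt{\kappa_0}\,\delta\le\delta/4.$$
So $d(w(t_1),\Omega)\ge\delta/4$. Apply Lemma 20 to $w(t_1)$, and put $\theta(s)=(s-t_1)\nu-\theta_*$. By (8), for $s\in[t_1,T]$,
$$\langle\eta,w(s)\rangle\ge1+\frac\delta{4R}-C\|\theta(s)\|^2-C\kappa_0\delta.$$
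Put $h=c_1\sqrt\delta$. For small $\kappa_0$ and $c_1$ we have $h\le1$, and
$$\langle\eta,w(s)\rangle\ge1+\frac\delta{8R}\quad\text{whenever }\|\theta(s)\|\le(2+|\nu|)h. \tag{20}$$

Take $S$ from Lemma 25 with $\kappa=1/(8R)$, and let $t_2=t_1+S$. If $k=0$, the inequality in (20) holds throughout $[t_1,T]$. Lemma 25 on $[t_2,t_2+1]$ then gives $D(0,T)\ge c\delta$, a contradiction for small $\kappa_0$.

**Step 2: Counting the violations.** Let $k\ge1$ and
$$Z=\{t\in[t_2,T-1]:\|\theta(t)\|\le2h\}.$$
By (20) and Lemma 25, $D(t-S,t+1)\ge c\delta^2$ for $t\in Z$.

Put $T'=(T-1-t_2)/2$. For large $C_0$ we have $T'\ge T/3$, and $\rho(T')\le h$ by Lemma 3. By Fubini's theorem, some ball of radius $h$ in $\mathbb T^k$ contains $\theta(t)$ for a set of times $t\in[t_2,t_2+T']$ of measure at least $cT'h^k$. A shift by $s\nu$, for some $s\in[0,T']$, moves its centre to within $h$ of $0$. Hence $|Z|\ge cTh^k$.

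On the other hand, the first coordinate of $\theta$ moves at the constant speed $\nu_1$. So $Z$ meets any interval of length $S+1$ in measure at most $Ch$. Therefore
$$c\,\delta^2\,Th^k\le\int_ZD(t-S,t+1)\,dt\le Ch\,D(0,T).$$
This gives $D(0,T)\ge cT\delta^{(k+3)/2}\ge cC_0\delta$, with $c$ independent of $C_0$. For large $C_0$ this is a contradiction, and (19) is proved.

**Step 3: Iteration.** Once $d(z,\Omega)\le\delta$, the remaining dissipation is at most $2R\delta$ by (11). By (19), the distance falls below $\delta/2$ within $\lfloor2R/\kappa_0\rfloor+1$ consecutive intervals of length $T$. Sum these times over $\delta=R,R/2,R/4,\dots$. The time needed to reach distance $\delta$ is at most $C\delta^{-\max\{k+1,\tau\}/2}$ if $k\ge1$, and at most $C\log(2R/\delta)$ if $k=0$. Now use (5). ∎

### E. The lower bound

*Proof of Theorem 13.* Put $\zeta_j=x_j-iy_j$. The subgradient method for (6) is
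$$\dot\zeta_j=i\nu_j\zeta_j-\mu,\qquad\dot\mu=\sum_jx_j-1\quad\text{when }\mu>0,$$
with the positive part taken in the last equation when $\mu=0$. A direct computation gives $\sigma=\mu$.

So on a recurrent trajectory $\mu=0$, each $\zeta_j$ rotates, and $\sum_j\operatorname{Re}\zeta_j\le1$ at all times. Every such rotation is a recurrent trajectory. Since $t\nu$ is dense in $\mathbb T^k$,
$$\Omega=\Big\{\mu=0,\ \sum_j|\zeta_j|\le1\Big\},$$
and $\nu$ is a frequency vector.

Fix $T\ge1$, a small $\delta>0$ and $\theta(0)\in\mathbb T^k$. Put $\theta(t)=\theta(0)+t\nu$. Start at $\mu=0$ and $\zeta_j=(1+\delta)e^{i\theta_j(0)}/k$. Then $|z(0)|\le2$ and
$$\big|\zeta_j(t)-(1+\delta)e^{i\theta_j(t)}/k\big|\le D(0,t).$$
As long as $D(0,t)\le\delta/(2k)$, it follows that
$$d(z(t),\Omega)\ge\frac\delta{2\sqrt k},\qquad\sum_jx_j(t)-1\le2\delta-c\|\theta(t)\|^2. \tag{21}$$

Suppose that $\mu(t)>0$ at such a time, and let $t-\ell$ be the last preceding zero of $\mu$. Then
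$$0<\mu(t)\le2\delta\ell-c\int_{t-\ell}^t\|\theta(s)\|^2\,ds.$$
The first coordinate of $\theta$ alone contributes at least $c\ell\min\{\ell,1\}^2$ to the integral. For small $\delta$ this forces $\ell\le C\sqrt\delta$. The inequality also forces $\|\theta(s)\|\le C\sqrt\delta$ for some $s\in[t-\ell,t]$, and hence for $s=t$ with a larger constant. Thus
$$\mu(t)\le C_1\delta^{3/2}\,\mathbf 1\{\|\theta(t)\|\le C_1\sqrt\delta\}. \tag{22}$$

We make two choices of $\delta$ and $\theta(0)$.

First take $\delta=c_2T^{-2/(k+1)}$. By averaging over $\mathbb T^k$, choose $\theta(0)$ so that the indicator in (22) has integral at most $CT\delta^{k/2}$ over $[0,T]$. For small $c_2$, the right side of (22) then has integral at most
$$CT\delta^{(k+3)/2}\le\delta/(4k).$$
By continuity, $D(0,t)$ cannot reach $\delta/(2k)$ on $[0,T]$. So (21) holds at time $T$, and $\mathcal E(T)\ge cT^{-2/(k+1)}$.

Next, if $\rho(T)>0$, choose $\theta(0)$ so that $\|\theta(t)\|\ge\rho(T)$ on $[0,T]$, and take $\delta=c_2\rho(T)^2$. For small $c_2$ the indicator in (22) vanishes on $[0,T]$. The same argument gives $\mathcal E(T)\ge c\rho(T)^2$. ∎

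## Appendix B. Proofs of the results in Section V

We use Schmidt's theorem [20]. It states that if $\nu_1,\dots,\nu_k$ are rationally independent real algebraic numbers, then $\nu$ is $\tau$-Diophantine for every $\tau>k-1$.

*Proof of Proposition 16.* A number $\lambda>0$ is a frequency if and only if there are $m,p,q\in\mathbb R^N$, with $p\ne0$, such that
$$\big(m+s_1p+s_2q,\ \lambda(s_1q-s_2p)\big)\in\Gamma\quad\text{whenever }s_1^2+s_2^2=1.$$
Indeed, the condition says that $m+p\cos\lambda t+q\sin\lambda t$ is a non-constant trajectory. Such a trajectory lies in $\Omega$, so $i\lambda$ is an eigenvalue of $J$. Conversely, small circles in an invariant plane of $J$ with frequency $\lambda$ lie in $\Omega$.

By the Tarski–Seidenberg theorem, the set of frequencies is therefore defined by polynomial conditions with real algebraic coefficients. It is finite, so its elements are algebraic, and so are the $\nu_j$. If $k\ge1$, Schmidt's theorem allows $\tau=k$. The upper bounds follow from Corollary 8 and Theorem 11. For optimality, apply Theorem 13 with the $\nu_j$ equal to square roots of distinct primes. ∎

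*Proof of Proposition 17.* The map $F$ is subanalytic, so it suffices to show that its frequencies are algebraic. Work in the original coordinates, and let $\bar z$ be an equilibrium in the relative interior of $\Omega$. Let $P$ be the projection onto the coordinates that are positive at $\bar z$. The other coordinates vanish on $\Omega$.

Hence $Pw=w$ and $Jw=Pf(\bar z+w)$ for small $w\in L$. Differentiating gives $Jw=P(\mathbf A+\mathbf B)w$ on $L$, where
$$\mathbf A=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}U_{xx}(\bar x)&0\\0&0\end{bmatrix}\preceq0.$$
Then $\langle w,\mathbf Bw\rangle=\langle w,Jw\rangle=0$, so $\mathbf Bw=0$. Thus $J$ agrees on $L$ with the rational matrix $P\mathbf AP$, as in [2], and its eigenvalues are algebraic. Schmidt's theorem and Corollary 8 complete the proof. ∎
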